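\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\Ind}{{\mathbb I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\dTV}{d_{\rm TV}}
\begin{document}

\title{On recovering the sample size from increments in the infinite occupancy scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the increments of the occupancy counts after step $n$ reveal about $n$.
For arbitrary known cell probabilities, they determine $n$ if and only if $\sum_m (mB_m)^{-1}=\infty$, where $B_m$ is the poissonised variance of the number of non-empty cells. They always distinguish $n$ from a Poisson sample size with mean $n$ as $n\to\infty$.
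The reason is an exact formula: given the future increments, the poissonised numbers of cells with $1,2,\ldots$ balls are independent and have explicit laws.
Under regular variation with index $\theta\in(0,1)$ and a second-order condition, the smallest detectable change of $n$ is $n^{3\theta/(4+2\theta)}$ times a slowly varying factor, and we find the limiting total variation profile.
\end{abstract}

\section{Introduction}

Balls numbered $1,2,\ldots$ are placed independently in infinitely many cells. Ball $j$ goes to cell $X_j$, where $\Prob(X_j=i)=p_i$, $p_1\ge p_2\ge\ldots>0$ and $\sum_i p_i=1$. Write $J_i(n)$ for the number of balls in cell $i$ after $n$ steps, and put, for $k\ge1$,
\[
R^*_{n,k}=\sum_{i=1}^\infty \Ind(J_i(n)\ge k),\qquad R_{n,k}=\sum_{i=1}^\infty \Ind(J_i(n)=k).
\]
We call $\rho_j=J_{X_j}(j)$ the \emph{rank} of ball $j$. Since $R^*_{j,k}-R^*_{j-1,k}=\Ind(\rho_j=k)$, the sequence
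\[
\omega_n=(\rho_{n+1},\rho_{n+2},\ldots)
\]
lists all increments of the occupancy counts after step $n$. We index its terms from one, so that $n$ itself is not a part of the data. The probabilities $p_i$ are regarded as known.

In the poissonised scheme the balls arrive at the epochs of an independent unit rate Poisson process $P(t)$. Then the processes $P_i(t)=J_i(P(t))$ are independent Poisson processes with rates $p_i$. We write
\[
N^*_k(t)=R^*_{P(t),k},\qquad N_k(t)=R_{P(t),k},\qquad B^*_{t,k}=\Var N^*_k(t).
\]
Let $T_{i,k}$ be the time when cell $i$ gets its $k$th ball. The set $\Pi_k=\{T_{i,k}:i\ge1\}$ consists of the jump times of $N^*_k$.

Karlin (1967) proved central limit theorems for the occupancy counts when the function $\alpha(x)=\#\{i:p_i\ge1/x\}$ is regularly varying. To return from $P(n)$ to $n$, he showed that the counts hardly react when the sample size is changed by $O(\sqrt n)$.

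Barbour and Gnedin (2009) showed that, for any probabilities $p_i$ and fixed $k$, the total variation distance between $(R_{n,1},\ldots,R_{n,k})$ and its poissonised version tends to zero. They also classified the possible behaviour of the variances.

Chebunin (2017) bounded $R^*_{n,k}-R^*_{P(n),k}$ almost surely, for fixed $k$ and regularly varying $\alpha$. His proof estimates the increments of $N^*_k$, and his Lemma~5 compares the variances for different $k$. Buraczewski, Iksanov and Kotelnikova (2023) and Iksanov and Kotelnikova (2023) later proved laws of the iterated logarithm in both schemes.

Derbazi, Gnedin and Marynych (2023) studied the point processes $\Pi_k$, whose points they call $k$-records. Under growth and regularity assumptions they found local Poisson limits, which are the same in the fixed-size scheme.

A point process is \emph{number rigid} if the number of its points in any bounded Borel set is determined by the points outside this set (Ghosh and Peres, 2017). For independently perturbed lattices, this and related properties were studied by Holroyd and Soo (2013), Peres and Sly (2014) and Ghosh and Krishnapur (2015).

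By the occupancy results above, any fixed number of counts is insensitive to poissonisation. All the counts together are of course sensitive to it, since $\sum_k kR_{n,k}=n$. This paper concerns a question that lies in between: \emph{can the sample size be recovered from the increments of the counts alone, and with what accuracy?} We have not found it in the literature. We measure the sensitivity of the increments by the total variation distance between their laws,
\[
\delta(n,h)=\dTV(\omega_n,\omega_{n+h}),\qquad n,h=0,1,2,\ldots
\]

Let $\G_t$ be the completed $\sigma$-field generated by $N^*_k(s)-N^*_k(t)$ for all $s\ge t$ and $k\ge1$. For a given $t>0$, the variables
\[
D_k(s)=N_k(s)-N_k(t)\quad(s\ge t),\qquad m_k=-\min_{s\ge t}D_k(s)
\]
are $\G_t$-measurable, and $0\le m_k\le N_k(t)$. Let $K\in\{0,1,\ldots,\infty\}$ be the number of integers $k\ge1$ such that
\begin{equation}\label{series}
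\sum_{n=1}^\infty\frac1{nB^*_{n,k}}<\infty .
\end{equation}
By Lemma~1 below, (\ref{series}) holds precisely for $k\le K$.

\begin{Theorem}
The following holds for any probabilities $p_i$ and any $t>0$.

{\rm(a)} If $k>K$, then $N^*_k(t)$ is a.s.\ equal to a measurable function of $\Pi_k\cap(t,\infty)$, and $N_k(t)$ is $\G_t$-measurable.

{\rm(b)} If $k\le K$, then a.s.\ the limits
\begin{equation}\label{r}
r_k(z)=\lim_{u\to\infty}\Big(\frac tu\Big)^k\prod_{s\in\Pi_k\cap(t,u]}\Big(1+\frac1{z+D_k(s)}\Big),\qquad z=m_k,m_k+1,\ldots,
\end{equation}
exist in $(0,\infty)$. The probabilities $w_k(z)=\Prob(N_k(t)=z\mid\G_t)$ are positive exactly for these $z$, and $w_k(z+1)=r_k(z)w_k(z)$.

{\rm(c)} Given $\G_t$, the variables $N_1(t),N_2(t),\ldots$ are independent.
\end{Theorem}

Since $N^*_k=\sum_{l\ge k}N_l$, parts (b) and (c) show that $N^*_k(t)$ is not $\G_t$-measurable for $k\le K$. So $\Pi_k$ is number rigid if and only if the series (\ref{series}) diverges. For the fixed-size scheme we get a dichotomy.

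\begin{Corollary}
Let the probabilities $p_i$ be arbitrary.

{\rm(a)} If $\sum_n(nB^*_{n,1})^{-1}=\infty$, there is a measurable function $F$ such that $F(\omega_n)=n$ a.s.\ for every $n\ge0$. Otherwise $\delta(n,h)<1$ for all $n$ and $h$, and $\delta(n,h)\to0$ as $n\to\infty$ for each fixed $h$.

{\rm(b)} In both cases $\dTV(\omega_n,\omega_{P(n)})\to1$ as $n\to\infty$.
\end{Corollary}

When the series converges, the increments thus detect poissonisation but miss a bounded change of a large sample size. To find the threshold, assume that
\begin{equation}\label{reg}
\alpha(x)=A(x)+o\big(A(x)^{3/4}\big),\qquad \frac{xA'(x)}{A(x)}\to\theta\in(0,1)\qquad\text{as } x\to\infty,
\end{equation}
where $A$ is positive, increasing and continuously differentiable on $(0,\infty)$. For example, if $p_i=c\,i^{-1/\theta}(1+o(i^{-1/4}))$, as for the Zipf and Zipf--Mandelbrot laws, then (\ref{reg}) holds with $A(x)=(cx)^\theta$.

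Let $Z$ be a standard normal variable. Let $V(I,z)$ be the variance of the distribution on the integers $a$ with weights proportional to $\exp\{az\sqrt I-a^2I/2\}$. Define positive numbers $\kappa_t$ and $\sigma_t$ by
\begin{equation}\label{sigma}
\kappa_t^2=\theta^2A(t/\kappa_t),\qquad \sigma_t^2=C_\theta\,\kappa_t^3,\qquad C_\theta=\int_0^\infty y^2\,\E V(y^{2+\theta},Z)\,dy .
\end{equation}
The number $x=t/\kappa_t$ solves $\theta x\sqrt{A(x)}=t$. Hence $\kappa_t$ is regularly varying with index $\theta/(2+\theta)$, and $\sigma_t$ is regularly varying with index
\[
\frac{3\theta}{4+2\theta}\in\Big(\frac\theta2,\frac12\Big).
\]

\begin{Theorem}
Under condition {\rm(\ref{reg})} the constant $C_\theta$ is finite, and
\[
\sup_{h\ge0}\Big|\delta(n,h)-\Prob\Big(|Z|\le\frac h{2\sigma_n}\Big)\Big|\xrightarrow[n\to\infty]{}0 .
\]
Moreover, as $t\to\infty$, the best mean square estimator $\widehat P_t=\E(P(t)\mid\G_t)$ satisfies $\E(P(t)-\widehat P_t)^2\sim\sigma_t^2$, and $(P(t)-\widehat P_t)/\sigma_t\to Z$ in distribution.
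\end{Theorem}

For $p_i=c/i^2$, for instance, the threshold has order $n^{3/10}$. The exponent comes from levels $k$ that grow with $t$. For $k$ of order $\kappa_t$, the increments measure $N_k(t)$ with a Gaussian error of variance about $(\kappa_t/k)^{2+\theta}$. As $N_k(t)$ is an integer, the error can be rounded off once $k/\kappa_t$ is large. About $\kappa_t$ levels remain uncertain, and they enter $P(t)=\sum_k kN_k(t)$ independently, with weights of order $\kappa_t$.

\begin{Remark}\rm
For $p_i=c\exp(-i^\beta)$ with $0<\beta<1$, the means $\E N_k(t)$ have order $(\ln t)^{1/\beta-1}$ (Barbour and Gnedin, 2009, Section~5). By Lemma~1, the sample size is recoverable if and only if $\beta\ge1/2$. Every finite value of $K$ occurs as well. Indeed, for any $\gamma>0$, the proof of Proposition~4.4 in the same paper gives distributions for which $\E N_k(t)$ grows at least as a power of $t$ if $k\gamma<1$ and does not tend to infinity if $k\gamma>1$.
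\end{Remark}

\begin{Remark}\rm
Regular variation alone does not suffice for Theorem~2. For each $\theta\in(0,1)$ there are probabilities $p_i\sim c\,i^{-1/\theta}$ with $\E(P(t)-\widehat P_t)^2=O(t^\theta\ln^4t)$.
\end{Remark}

Theorem~1, Corollary~1 and Theorem~2 are proved in Sections~2, 3 and~4. The proofs of Lemmas 1, 2, 3, 5, 7 and of Remark~2 are collected in the Appendix.

\section{Proof of Theorem 1}

Letters $c$ and $C$ denote positive constants that may change from line to line. Put
\[
\pi_k(\lambda)=e^{-\lambda}\frac{\lambda^k}{k!},\qquad
\Phi_k(s)=\E N_k(s)=\sum_{i}\pi_k(sp_i),\qquad
I_k(t)=k\int_t^\infty\frac{ds}{s\,\Phi_k(s)} .
\]
Let ${\bf N}=(N_k)_{k\ge1}$ and ${\bf D}=(D_k)_{k\ge1}$, let ${\bf e}_k$ be the $k$th unit vector, and let $q_u(x)=\Prob({\bf N}(u)=x)$. All vectors below have integer coordinates, only finitely many of which are non-zero.

We start from the classical description of the scheme in reversed time (compare Propositions 1 and 4 of Derbazi, Gnedin and Marynych, 2023).

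\begin{Proposition}
Let $0<t<u$.

{\rm(i)} For a bounded function $f$, the process
\[
\sum_{s\in\Pi_k\cap(t,u]}f(N_k(s))-k\int_t^u f(N_k(s))N_k(s)\,\frac{ds}s
\]
is a square integrable martingale when $t$ decreases from $u$. Its predictable quadratic variation is $k\int_t^uf(N_k(s))^2N_k(s)\,ds/s$. Martingales with different $k$ are orthogonal.

{\rm(ii)} Let $s_1<\ldots<s_m$ be the arrival times in $(t,u]$, and let $k_1,\ldots,k_m$ be the corresponding ranks. The joint density of these data and of the event ${\bf N}(t)=x$ equals
\[
q_u(x+{\bf D}(u))\prod_{j=1}^m\frac{k_j\,(x_{k_j}+D_{k_j}(s_j))}{s_j}\,
\exp\Big\{-\int_t^u\sum_k k(x_k+D_k(s))\frac{ds}s\Big\}
\]
if $x+{\bf D}(s)$ has non-negative coordinates for all $s\in[t,u]$, and equals zero otherwise.
\end{Proposition}

Indeed, given all the $P_i(u)$, the unordered arrival times in the cells are independent and uniform on $[0,u]$. When $s$ decreases, each ball still present leaves at rate $1/s$, independently of the others. So ${\bf N}(s)$ is a Markov chain in reversed time, in which some cell with $k$ balls loses a ball at rate $kN_k(s)/s$. These transitions occur at the points of $\Pi_k$. Part (i) is the compensator formula for this chain, and part (ii) is the density of its path. In particular, $\Pi_k$ has mean measure $k\Phi_k(s)\,ds/s$.

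\begin{Lemma}
Condition {\rm(\ref{series})} is equivalent to $I_k(1)<\infty$. If it holds for some $k$, then it holds for all smaller $k$, and $\Phi_k(s)\to\infty$ as $s\to\infty$.
\end{Lemma}

Let $\xi_k(s)=1/N_k(s)$ if $N_k(s)\ge1$, and $\xi_k(s)=0$ otherwise.

\begin{Lemma}
With $\Phi=\Phi_k(s)$ and $\xi=\xi_k(s)$, we have $\Prob(N_k(s)=0)\le e^{-\Phi}$ and
\[
\E\xi\le\frac2\Phi,\qquad \E\xi^2\le\frac6{\Phi^2},\qquad \E\Big|\xi-\frac1\Phi\Big|\le\frac1{\Phi^2}+\frac3{\Phi^{3/2}} .
\]
\end{Lemma}

\begin{Lemma}
If $\Phi_k(u)\to\infty$ as $u\to\infty$, then $\dTV({\bf N}(u),{\bf N}(u)+{\bf e}_k)\to0$.
\end{Lemma}

Introduce
\[
M_k(t,u)=\sum_{s\in\Pi_k\cap(t,u]}\xi_k(s)-k\int_t^u\Ind(N_k(s)\ge1)\frac{ds}s,
\]
\[
U_k(t)=\sum_{s\in\Pi_k,\,s>t}\xi_k(s)^2,\qquad W_k(t)=\sum_{s\in\Pi_k,\,s>t}\xi_k(s)^3,
\]
\[
H_k(t)=k\int_t^\infty\Ind(N_k(s)=0)\frac{ds}s .
\]

\begin{Lemma}
Let $k\le K$. As $u\to\infty$, $M_k(t,u)$ converges a.s.\ and in $L^2$ to a limit $M_k(t)$. The limits {\rm(\ref{r})} exist in $(0,\infty)$ a.s. For each integer $a$, on the event $\{N_k(t)+a\ge m_k\}$,
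\begin{equation}\label{expan}
\Big|\ln r_k(N_k(t)+a)-M_k(t)+H_k(t)+\Big(a+\frac12\Big)U_k(t)\Big|\le C_aW_k(t),
\end{equation}
where $C_a$ depends only on $a$. For fixed $k$, $r_k(N_k(t))\to1$ in probability as $t\to\infty$.
\end{Lemma}

\begin{proof}
Proposition 1(i) and Lemma 2 give
\begin{equation}\label{L2}
\E M_k(t,u)^2\le \E U_k(t)=k\int_t^\infty\E\xi_k(s)\frac{ds}s\le2I_k(t),\qquad \E H_k(t)\le I_k(t).
\end{equation}
So $H_k(t)$, $U_k(t)$ and $W_k(t)\le U_k(t)$ are finite a.s. For $u\le v\le v'$ we have $M_k(u,v)=M_k(u,v')-M_k(v,v')$. Applying Doob's inequality in reversed time and letting $v'\to\infty$, we get
\[
\E\sup_{v\ge u}M_k(u,v)^2\le32I_k(u)\xrightarrow[u\to\infty]{}0 .
\]
This proves the convergence of $M_k(t,u)$.

The condition $N_k(t)+a\ge m_k$ means that $N_k(s)+a\ge0$ for all $s\ge t$. At the points of $\Pi_k\cap(t,\infty)$ the process $N_k$ jumps upwards, so there $N_k(s)\ge1$ and $N_k(s)+a\ge1$. For $z=N_k(t)+a$, the logarithm of the expression under the limit in (\ref{r}) equals
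\[
M_k(t,u)-k\int_t^u\Ind(N_k(s)=0)\frac{ds}s+\sum_{s\in\Pi_k\cap(t,u]}\Big[\ln\Big(1+\frac1{N_k(s)+a}\Big)-\frac1{N_k(s)}\Big].
\]
By Taylor's formula, the bracket differs from $-(a+\frac12)\xi_k(s)^2$ by at most $C_a\xi_k(s)^3$. Thus the limit exists, is finite and satisfies (\ref{expan}). The last assertion follows from (\ref{expan}), (\ref{L2}) and $I_k(t)\to0$.
\end{proof}

\noindent{\it Proof of Theorem 1.}

(a) We use linear statistics with small variance, as Holroyd and Soo (2013) and Ghosh and Peres (2017) do. Let $k>K$. Then $c_u=\int_t^u(s\Phi_k(s))^{-1}ds\to\infty$ as $u\to\infty$. Put
\[
g(s)=\frac{\Ind(t<s\le u)}{c_u\,s\,\Phi_k(s)},\qquad f(s)=\int_s^\infty g(v)\,dv,\qquad S_u=\sum_if(T_{i,k}).
\]
If a real random variable $Y$ has a log-concave density, then $\Var\psi(Y)\le12\Var(Y)\,\E\psi'(Y)^2$ for every Lipschitz function $\psi$ (Bobkov, 1999). The variables $\ln T_{i,k}$ are independent, and their densities are translates of one log-concave density. Therefore
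\[
\Var S_u\le C_k\sum_i\E\big[T_{i,k}^2\,g(T_{i,k})^2\big]=C_k\int_t^us^2g(s)^2\,k\Phi_k(s)\frac{ds}s=\frac{kC_k}{c_u}\to0 .
\]
Since $f=1$ on $(0,t]$, it follows that
\[
\E S_u-\sum_{s\in\Pi_k,\,s>t}f(s)\xrightarrow[u\to\infty]{}N^*_k(t)\qquad\text{in }L^2 .
\]
The same holds for $k+1$, and $N_k=N^*_k-N^*_{k+1}$. This proves (a).

(b), (c) Let $w(x)=\Prob({\bf N}(t)=x\mid\G_t)$, and let $w^u(x)$ be the conditional probability given only the increments on $[t,u]$. By martingale convergence, $w^u(x)\to w(x)$ a.s.\ as $u\to\infty$ through the integers.

Fix $k\le K$ and $x$, and denote by $r_{k,u}(z)$ the expression under the limit in (\ref{r}). By Proposition 1(ii), a.s.\ on the event $\{{\bf N}(t)=x\}$,
\[
w^u(x+{\bf e}_k)=w^u(x)\,\frac{q_u({\bf N}(u)+{\bf e}_k)}{q_u({\bf N}(u))}\;r_{k,u}(x_k).
\]
If in addition $x_k>m_k$, then
\[
w^u(x-{\bf e}_k)=w^u(x)\,\frac{q_u({\bf N}(u)-{\bf e}_k)}{q_u({\bf N}(u))}\;\frac1{r_{k,u}(x_k-1)} .
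\]
Lemmas 1 and 3 show that
\[
\E\Big|\frac{q_u({\bf N}(u)\pm{\bf e}_k)}{q_u({\bf N}(u))}-1\Big|\le2\dTV({\bf N}(u),{\bf N}(u)+{\bf e}_k)\to0 .
\]
Using Lemma 4, we pass to the limit in probability and obtain
\begin{equation}\label{ratio}
w(x+{\bf e}_k)=w(x)\,r_k(x_k),\qquad w(x-{\bf e}_k)=\frac{w(x)}{r_k(x_k-1)}\quad\text{if }x_k>m_k,
\end{equation}
a.s.\ on $\{{\bf N}(t)=x\}$. The event $\Omega'$ on which (\ref{ratio}) fails belongs to $\G_t$, so $\E[w(x);\Omega']=\Prob(\Omega',\,{\bf N}(t)=x)=0$. Thus, with probability one, (\ref{ratio}) holds for all $k\le K$ and all $x$ with $w(x)>0$.

By (a), the distribution $w$ is concentrated on the $\G_t$-measurable set
\[
{\mathcal X}=\{x:\ x_k\ge m_k\text{ for }k\le K,\ \ x_k=N_k(t)\text{ for }k>K\}.
\]
Any two of its elements are joined within ${\mathcal X}$ by finitely many steps $\pm{\bf e}_k$ with $k\le K$. Hence (\ref{ratio}) implies that, on the whole of ${\mathcal X}$, $w(x)$ is positive and proportional to $\prod_{k\le K}g_k(x_k)$, where
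\[
g_k(m_k)=1,\qquad g_k(z)=r_k(m_k)\cdots r_k(z-1)\quad\text{for }z>m_k .
\]
Only finitely many $m_k$ are non-zero, so monotone convergence gives
\[
\sum_{x\in{\mathcal X}}\ \prod_{k\le K}g_k(x_k)=\prod_{k\le K}\ \sum_{z\ge m_k}g_k(z).
\]
The left side is finite. So $w$ is a product measure, and its $k$th factor is proportional to $g_k$ for $k\le K$. \qed

\section{Proof of Corollary 1}

Put
\[
\eta_k=N_k(t)-\E(N_k(t)\mid\G_t),\qquad V_k=\E(\eta_k^2\mid\G_t),\qquad \mu_k=\E N^*_k(et).
\]
By Theorem 1(c),
\begin{equation}\label{sumvar}
P(t)-\widehat P_t=\sum_k k\eta_k,\qquad \Var(P(t)\mid\G_t)=\sum_kk^2V_k .
\end{equation}
The numbers $\mu_k$ decrease in $k$, and for $b>0$
\begin{equation}\label{mu}
\sum_{k\le b}\mu_k\le\sum_i\E\min(P_i(et),b)\le\sum_i\min(etp_i,b).
\end{equation}
In particular, $\mu_k\le et/k$.

\begin{Lemma}
For any integer $j\ge1$ and any $d\in[2,2j]$,
\[
\E|\eta_k|^d\le C_j\,k^{-2j}(\mu_k^j+\mu_k),
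\]
where $C_j$ depends only on $j$.
\end{Lemma}

The $\sigma$-field $\G_t$ is generated by $\omega_{P(t)}$ and the process $P(t+\cdot)-P(t)$. This process is independent of $P(t)$ and of all the $X_j$. So conditioning ${\bf N}(t)$ on $\G_t$ is the same as conditioning it on $\omega_{P(t)}$. Let $Q_n$ be the law of $\omega_n$. By Bayes' formula,
\[
\nu_t(n)=\Prob(P(t)=n\mid\G_t),
\]
regarded as a function of $\omega_{P(t)}$, is the density of the measure $\pi_n(t)Q_n$ with respect to the law of $\omega_{P(t)}$. Define
\[
\gamma_t(h)=\E\sum_{n\ge0}\min\{\nu_t(n),\nu_t(n+h)\},\qquad \tau_t(h)=\dTV(P(t),P(t)+h).
\]
By the local limit theorem for the Poisson law, $\tau_t(h)\le Ch/\sqrt t$, and $\limsup\tau_t(h)<1$ if $h=O(\sqrt t)$.

The next lemma removes the poissonisation.

\begin{Lemma}
Let $t_\pm=n\pm n^{2/3}$. As $n\to\infty$, uniformly in $h$,
\[
1-\delta(n,h)\ge\gamma_{t_-}(h)-\tau_{t_-}(h)-o(1),
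\]
\[
\big(1-\tau_{t_+}(h)-o(1)\big)\big(1-\delta(n,h)\big)\le\gamma_{t_+}(h).
\]
\end{Lemma}

\begin{proof}
Write $\pi_j=\pi_j(t)$. The expectation of $\min\{\nu_t(j),\nu_t(j+h)\}$ is the total mass of the minimum of the measures $\pi_jQ_j$ and $\pi_{j+h}Q_{j+h}$. The minimum of $Q_j$ and $Q_{j+h}$ has mass $1-\delta(j,h)$. Hence
\[
\sum_{j\ge0}\min(\pi_j,\pi_{j+h})\big(1-\delta(j,h)\big)\le\gamma_t(h)\le\sum_{j\ge0}\max(\pi_j,\pi_{j+h})\big(1-\delta(j,h)\big).
\]
Deleting the first term turns $\omega_j$ into $\omega_{j+1}$ and $\omega_{j+h}$ into $\omega_{j+h+1}$, so $\delta(j,h)$ does not increase in $j$. The left sum is therefore at least
\[
\big(1-\tau_t(h)-\Prob(P(t)<n)\big)\big(1-\delta(n,h)\big),
\]
and the right sum is at most $1-\delta(n,h)+\Prob(P(t)>n)+\tau_t(h)$. Take $t=t_+$ in the first bound and $t=t_-$ in the second.
\end{proof}

\noindent{\it Proof of Corollary 1.}

(a) If the series diverges, then $K=0$. By Theorem 1(a), $P(1)=\sum_kkN_k(1)$ is $\G_1$-measurable, so $P(1)=F(\omega_{P(1)})$ a.s.\ for a measurable $F$. Conditioning on $P(1)=n$ gives $F(\omega_n)=n$ a.s.

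Let $K\ge1$. Given $\G_t$, the variable $P(t)$ is the sum of $N_1(t)$ and an independent term, and $N_1(t)$ takes every value $z\ge m_1$ with positive probability. So $\nu_t(n)>0$ implies $\nu_t(n+h)>0$. Thus $Q_n$ is absolutely continuous with respect to $Q_{n+h}$, and $\delta(n,h)<1$. Adding an independent term does not increase the total variation distance, so
\[
\gamma_t(1)\ge\E\sum_z\min\{w_1(z),w_1(z+1)\}=\E\min\{1,r_1(N_1(t))\}\xrightarrow[t\to\infty]{}1
\]
by Lemma 4. Lemma 6 gives $\delta(n,1)\to0$, and the triangle inequality extends this to any fixed $h$.

(b) Apply Lemma 5 with $j=1$ for $k\le t^{3/4}$ and with $j=2$ for $k>t^{3/4}$. By (\ref{sumvar}), (\ref{mu}) and dominated convergence,
\begin{equation}\label{ot}
\E(P(t)-\widehat P_t)^2\le C\sum_i\min(etp_i,t^{3/4})+C\sum_{k>t^{3/4}}\Big(\frac{t^2}{k^4}+\frac t{k^3}\Big)=o(t).
\end{equation}
Write $\widehat P_n=F_n(\omega_{P(n)})$ and fix $\varepsilon>0$. Then
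\[
\sum_j\pi_j(n)\,\Prob\big(|F_n(\omega_j)-j|>\varepsilon\sqrt n\big)=\Prob\big(|\widehat P_n-P(n)|>\varepsilon\sqrt n\big)\to0 .
\]
The total weight of the indices $j\in[n,n+\varepsilon\sqrt n]$ stays away from zero. So we can choose integers $h=h_n\in[0,\varepsilon\sqrt n]$ such that
\[
\Prob\big(|F_n(\omega_{n+h})-n|\le2\varepsilon\sqrt n\big)\to1 .
\]
On the other hand,
\[
\Prob\big(|F_n(\omega_{P(n)+h})-n|\le2\varepsilon\sqrt n\big)\le\tau_n(h)+\Prob\big(|P(n)-n|\le3\varepsilon\sqrt n\big)+o(1),
\]
which is at most $C\varepsilon+o(1)$. The sequences $\omega_{n+h}$ and $\omega_{P(n)+h}$ are obtained from $\omega_n$ and $\omega_{P(n)}$ by deleting the first $h$ terms. Thus $\liminf\dTV(\omega_n,\omega_{P(n)})\ge1-C\varepsilon$, and $\varepsilon$ is arbitrary. \qed

\section{Proof of Theorem 2}

In this section (\ref{reg}) is assumed, $\kappa=\kappa_t$, and $t$ tends to infinity along an arbitrary sequence.

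\begin{Lemma}
If $k=k(t)$ and $k/\kappa\to y\in(0,\infty)$, then
\[
\inf_{s\ge t}\Phi_k(s)\to\infty,\qquad I_k(t)\to y^{2+\theta}.
\]
\end{Lemma}

In particular, $K=\infty$. Put $\beta_k=\max_z\min\{w_k(z),w_k(z+1)\}$.

\begin{Lemma}
Let $k\ne k'$, $k/\kappa\to y$ and $k'/\kappa\to y'$, where $y,y'\in(0,\infty)$ may coincide. Then $1/\beta_k$ is bounded in probability, and
\[
(V_k,V_{k'})\to\big(V(y^{2+\theta},Z),\,V((y')^{2+\theta},Z')\big)
\]
in distribution, where $Z'$ is an independent copy of $Z$.
\end{Lemma}

\begin{proof}
Let $I=y^{2+\theta}$ and $I'=(y')^{2+\theta}$. Lemma 7 gives $k\int_t^\infty\Phi_k(s)^{-d}\,ds/s\to0$ for every $d>1$. Therefore Lemma 2 and Proposition 1(i) yield
\[
\langle M_k\rangle:=k\int_t^\infty\xi_k(s)\frac{ds}s\to I\ \text{ in }L^1,\qquad \E H_k(t)\to0,
\]
\[
\E\big(U_k(t)-\langle M_k\rangle\big)^2\le k\int_t^\infty\E\xi_k(s)^3\frac{ds}s\le k\int_t^\infty\E\xi_k(s)^2\frac{ds}s=\E W_k(t)\to0 .
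\]

We use the martingale central limit theorem in the following form (Liptser and Shiryayev, 1989, Chapter~5, \S5). Suppose that square integrable martingales start from zero, their terminal predictable quadratic variations tend in probability to a constant $v$, and the expected sums of the absolute cubes of their jumps tend to zero. Then their terminal values are asymptotically normal with mean $0$ and variance $v$.

Apply it to linear combinations of the orthogonal martingales $M_k(\cdot,u)$ and $M_{k'}(\cdot,u)$, where $u=u(t)$ is so large that $I_k(u)+I_{k'}(u)\to0$. By (\ref{L2}), the times beyond $u$ are negligible, and we get
\begin{equation}\label{clt}
(M_k(t),M_{k'}(t))\to(\sqrt I\,Z,\sqrt{I'}\,Z')\quad\text{in distribution.}
\end{equation}

If $N_k(s)<b$ for some $s\ge t$ and an integer $b$, then $N_k\le b$ at the next point of $\Pi_k$, and so $W_k(t)\ge b^{-3}$. Hence $N_k(t)-m_k=\min_{s\ge t}N_k(s)\to\infty$ in probability. For each fixed integer $a$, inequality (\ref{expan}) thus applies with probability tending to one and gives
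\[
\ln r_k(N_k(t)+a)=M_k(t)-\big(a+\tfrac12\big)I+o_{\Prob}(1).
\]
By Theorem 1(b),
\begin{equation}\label{gauss}
\frac{w_k(N_k(t)+a)}{w_k(N_k(t))}=\exp\Big\{aM_k(t)-\frac{a^2I}2+o_{\Prob}(1)\Big\}.
\end{equation}

Given $\varepsilon>0$, there is an integer $b$ such that, for large $t$, with probability at least $1-\varepsilon$, we have $r_k(N_k(t)+b)\le1/2$ and $r_k(N_k(t)-b)\ge2$. By (\ref{r}), $r_k(z)$ does not increase in $z$. So on this event the ratios on the left of (\ref{gauss}) are at least halved with each step away from $[-b,b]$.

We may therefore sum (\ref{gauss}) over $a$ with the factors $1$, $a$ and $a^2$. It follows that $V_k-V(I,M_k(t)/\sqrt I)\to0$ in probability, and that the reciprocals of $w_k(N_k(t))$ and $w_k(N_k(t)+1)$ are bounded in probability. The same is true for $k'$. It remains to use (\ref{clt}) and the continuity of $V(I,\cdot)$.
\end{proof}

Let $\varphi$ be the standard normal density.

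\begin{Lemma}
We have $C_\theta<\infty$ and $\E(P(t)-\widehat P_t)^2\sim\sigma_t^2$. Moreover,
\begin{equation}\label{llt}
\sum_{n\in{\mathbb Z}}\Big|\nu_t(n)-\frac1{\sigma_t}\varphi\Big(\frac{n-\widehat P_t}{\sigma_t}\Big)\Big|\to0\quad\text{in probability.}
\end{equation}
\end{Lemma}

\begin{proof}
\emph{Step 1: the conditional variance.} By Karamata's theorem (Bingham, Goldie and Teugels, 1989),
\[
\sum_i\min(xp_i,1)=\int_0^1\alpha(x/z)\,dz\sim\frac{A(x)}{1-\theta},\qquad x\to\infty .
\]
So (\ref{mu}) and (\ref{sigma}) give, for fixed $\varepsilon\in(0,1]$ and all large $t$,
\begin{equation}\label{mu2}
\sum_{k\le\varepsilon\kappa}\mu_k\le C\varepsilon^{1-\theta}\kappa^3,\qquad \max_{k>\varepsilon\kappa}\mu_k\le C\varepsilon^{-\theta}\kappa^2,\qquad \mu_1=O(A(t))=o(\kappa^3).
\end{equation}
Here $C$ does not depend on $\varepsilon$. The second bound follows from the first by monotonicity, and the third uses $\theta<3\theta/(2+\theta)$. Lemma 5 with $j=1$ and $j=3$ now shows that
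\begin{equation}\label{tails}
\sum_{k\le\varepsilon\kappa}k^2\E V_k\le C\varepsilon^{1-\theta}\kappa^3,\qquad
\sum_{k>\kappa/\varepsilon}k^2\E V_k\le C\sum_{k>\kappa/\varepsilon}\frac{\kappa^6}{k^4}\le C\varepsilon^3\kappa^3 .
\end{equation}

In the range $\varepsilon\kappa<k\le\kappa/\varepsilon$, Lemma 5 with $j=4$ shows that $\E V_k^4\le\E\eta_k^8$ is bounded. So the means and covariances converge in Lemma 8. Put $\psi(y)=\E V(y^{2+\theta},Z)$. Since $\E V_k\to\psi(y)$ along every sequence with $k/\kappa\to y$, the function $\psi$ is continuous. By compactness,
\[
\E V_k-\psi(k/\kappa)\to0,\qquad \operatorname{Cov}(V_k,V_{k'})\to0
\]
uniformly over $k\ne k'$ in this range. Therefore
\[
\kappa^{-3}\sum_{\varepsilon\kappa<k\le\kappa/\varepsilon}k^2V_k\to\int_\varepsilon^{1/\varepsilon}y^2\psi(y)\,dy\quad\text{in }L^2 .
\]
Taking $\varepsilon=1$ in (\ref{tails}) gives $\sum_kk^2\E V_k=O(\kappa^3)$, so $C_\theta<\infty$. Letting $\varepsilon\to0$, we obtain
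\begin{equation}\label{lln}
\sigma_t^{-2}\sum_kk^2V_k\to1\quad\text{in }L^1 .
\end{equation}
By (\ref{sumvar}), this proves $\E(P(t)-\widehat P_t)^2\sim\sigma_t^2$.

\emph{Step 2: Lyapunov's condition.} By (\ref{mu2}) and Lemma 5 with $j=2$ and $j=3$,
\[
\sum_kk^4\E\eta_k^4\le C\sum_{k\le\kappa}(\mu_k^2+\mu_k)+C\sum_{k>\kappa}\frac{\kappa^6}{k^2}=O(\mu_1\kappa^3+\kappa^5)=o(\sigma_t^4).
\]
Let $\chi_t$ be the conditional characteristic function of $P(t)-\widehat P_t$ given $\G_t$. The $\eta_k$ are conditionally independent. Every subsequence has a further subsequence along which (\ref{lln}) and the conditional Lyapunov condition hold a.s. Hence, for each $z$,
\begin{equation}\label{chf}
\chi_t(z/\sigma_t)\to e^{-z^2/2}\quad\text{in probability.}
\end{equation}

\emph{Step 3: the remaining frequencies.} Let $\ell=[\kappa]$. There is $c_0>0$ such that, for large $\ell$ and $|v|\le\pi$,
\begin{equation}\label{trig}
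\sum_{\ell<k\le2\ell}(1-\cos kv)\ge c_0\,\ell\min(\ell^2v^2,1).
\end{equation}
For $|v|\ge2\pi/\ell$ this follows from $|\sum_{\ell<k\le2\ell}e^{ikv}|\le\pi/|v|\le\ell/2$. For $z=\ell v\in[-2\pi,2\pi]$, the sum divided by $\ell z^2$ is a Riemann sum. It converges uniformly to $\int_1^2z^{-2}(1-\cos yz)\,dy$, which is a positive continuous function of $z$.

Fix $\varepsilon>0$. By Lemma 8 and compactness, there is $b>0$ such that $\Prob(\beta_k<b)\le\varepsilon c_0/4$ for all large $t$ and all $k\in(\ell,2\ell]$. By Markov's inequality, with probability at least $1-\varepsilon$, at most $c_0\ell/4$ of these $k$ have $\beta_k<b$. Each term in (\ref{trig}) is at most $2\min(\ell^2v^2,1)$, so the other $k$ contribute at least half of the right side of (\ref{trig}).

If $\beta_k\ge b$, then $w_k$ has two adjacent atoms of mass at least $b$. The squared modulus of its characteristic function at $kv$ is then at most $1-2b^2(1-\cos kv)$. Thus, with probability at least $1-\varepsilon$,
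\[
|\chi_t(v)|\le\exp\Big\{-\frac{b^2c_0}2\min(\ell^3v^2,\ell)\Big\},\qquad |v|\le\pi .
\]
Since $\sigma_t^2\sim C_\theta\ell^3$, on this event
\[
\int_{B\le|z|\le\pi\sigma_t}|\chi_t(z/\sigma_t)|\,dz\le\int_{|z|\ge B}e^{-cz^2}dz+2\pi\sigma_te^{-c\ell}
\]
for any $B>0$, with $c$ not depending on $B$ and $t$. On $[-B,B]$ we use (\ref{chf}) and bounded convergence. Fourier inversion then gives
\[
\sup_n\big|\sigma_t\nu_t(n)-\varphi\big((n-\widehat P_t)/\sigma_t\big)\big|\to0\quad\text{in probability.}
\]
So the part of the sum (\ref{llt}) over $|n-\widehat P_t|\le B\sigma_t$ tends to zero in probability. Outside this range, the masses of both sequences tend to $\Prob(|Z|>B)$. Letting $B\to\infty$ proves (\ref{llt}).
\end{proof}

\noindent{\it Proof of Theorem 2.}

The assertions about $C_\theta$ and $\widehat P_t$ follow from Lemma 9. By (\ref{llt}) and bounded convergence, uniformly in $h\ge0$,
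\begin{equation}\label{overlap}
\gamma_t(h)=\int\min\Big\{\varphi(z),\varphi\Big(z+\frac h{\sigma_t}\Big)\Big\}dz+o(1)=\Prob\Big(|Z|>\frac h{2\sigma_t}\Big)+o(1).
\end{equation}
To prove the uniform convergence of $\delta(n,h)$, it is enough to consider sequences $h=h_n$ along which $h/\sqrt n$ has a limit in $[0,\infty]$.

If the limit is zero, then $\tau_{t_\pm}(h)\to0$. Since $\sigma_{t_\pm}\sim\sigma_n$, Lemma 6 and (\ref{overlap}) give the required relation.

In the other cases $h/\sigma_n\to\infty$, because $\sigma_n=o(\sqrt n)$, and we must show that $\delta(n,h)\to1$. If the limit of $h/\sqrt n$ is finite, this follows from (\ref{overlap}) and the second inequality of Lemma 6.

Finally, let $h/\sqrt n\to\infty$. Consider the largest of the first $[\sqrt n]$ terms of $\omega_m$, where $m=n$ or $m=n+h$. It does not exceed $\max_iJ_i(m)+\sqrt n$. It is at least $J_1(m)$ if one of these balls hits cell 1, which happens with probability tending to one. Since $\E\sum_i(J_i(m)-mp_i)^2\le m$, this statistic equals $mp_1+O_{\Prob}(\sqrt m)$. As $h/\sqrt{n+h}\to\infty$, it separates $Q_n$ from $Q_{n+h}$, and $\delta(n,h)\to1$. \qed

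\section*{Appendix}

\noindent{\it Proof of Lemma 1.}

We use the inequalities
\begin{equation}\label{comp}
2^{-k}\Phi_k(2s)\le B^*_{s,k}\le k\Phi_k(s),\qquad \Phi_{k+1}(2s)\le2^k\Phi_k(s).
\end{equation}
Up to constants, they appear in the proof of Lemma 5 of Chebunin (2017), which draws on Barbour and Gnedin (2009) and Ben-Hamou, Boucheron and Ohannessian (2017). They are checked cell by cell. Let $Y$ be a Poisson variable with mean $\lambda$. Then $\Var\Ind(Y\ge k)\ge\pi_0(\lambda)\pi_k(\lambda)=2^{-k}\pi_k(2\lambda)$. The Poincar\'e inequality $\Var f(Y)\le\lambda\E(f(Y+1)-f(Y))^2$ bounds the same variance by $\lambda\pi_{k-1}(\lambda)=k\pi_k(\lambda)$. Finally, $\pi_{k+1}(2\lambda)/\pi_k(\lambda)=2^{k+1}\lambda e^{-\lambda}/(k+1)\le2^k$.

The function $s^{-k}\Phi_k(s)$ decreases, so $\Phi_k(s')\le2^k\Phi_k(s)$ for $s\le s'\le2s$. Hence the series $\sum_n(n\Phi_k(n))^{-1}$ and $\sum_n(n\Phi_k(2n))^{-1}$ converge if and only if $I_k(1)<\infty$. By (\ref{comp}), this is equivalent to (\ref{series}), and $I_{k+1}(1)<\infty$ implies $I_k(1)<\infty$. Also $I_k(s)\ge2^{-k}\ln2/\Phi_k(s)$, so $\Phi_k(s)\to\infty$ if $I_k(1)<\infty$. \qed

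\medskip
\noindent{\it Proof of Lemma 2.}

The variable $N=N_k(s)$ is a sum of independent indicators with mean $\Phi$. So $\Var N\le\Phi$, and $\E z^N\le e^{-(1-z)\Phi}$ for $z\in[0,1]$. Taking $z=0$ bounds $\Prob(N=0)$. Further,
\[
\E\xi\le\E\frac2{N+1}=2\int_0^1\E z^N\,dz\le\frac2\Phi,
\]
\[
\E\xi^2\le\E\frac6{(N+1)(N+2)}=6\int_0^1(1-z)\,\E z^N\,dz\le\frac6{\Phi^2}.
\]
The last bound of the lemma follows from $\Phi\,|\xi-1/\Phi|=\Ind(N=0)+\xi\,|N-\Phi|$ and the Cauchy--Schwarz inequality. \qed

\medskip
\noindent{\it Proof of Lemma 3.}

Condition on the variables $P_i(u)\Ind(P_i(u)\ne k)$, $i\ge1$. They determine $N_l(u)$ for all $l\ne k$. Given them, $N_k(u)$ is a sum of independent indicators over the cells with $P_i(u)\in\{0,k\}$, with success probabilities $b_i=\pi_k(up_i)/(\pi_0(up_i)+\pi_k(up_i))$. Its conditional variance is
\[
Y=\sum_ib_i(1-b_i)\,\Ind(P_i(u)\in\{0,k\}).
\]
The terms are independent and lie in $[0,1]$, so $\Var Y\le\E Y<\infty$. Moreover,
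\[
\E Y\ge\sum_i\pi_0(up_i)\pi_k(up_i)=2^{-k}\Phi_k(2u)\to\infty .
\]
Thus $Y\to\infty$ in probability. A sum of independent indicators has a unimodal law, so the total variation distance to its unit shift equals its largest atom. Bounding this atom by Fourier inversion, we get
\[
\dTV({\bf N}(u),{\bf N}(u)+{\bf e}_k)\le\E\,\frac1{2\pi}\int_{-\pi}^\pi e^{-Y(1-\cos v)}\,dv\to0,
\]
as required. \qed

\medskip
\noindent{\it Proof of Lemma 5.}

We estimate $N_k(t)$ from the frequency of rank $k$, that is, we use the Good--Turing relation (Good, 1953) in the opposite direction. Let $\Lambda=\sum_i\zeta_i$, where
\[
\zeta_i=\Ind(t<T_{i,k}\le et)-k\int_t^{et}\Ind(P_i(s)=k)\frac{ds}s .
\]
Then the variable
\[
N_k(t)+\frac\Lambda k=\frac{N^*_k(et)-N^*_k(t)}k-\int_t^{et}D_k(s)\frac{ds}s
\]
is $\G_t$-measurable. Let $\widehat N$ be a nearest integer to it, the smaller one in case of a tie. The difference $\widehat N-N_k(t)$ is an integer of modulus at most $2|\Lambda|/k$. So
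\[
\E|\eta_k|^d\le2^d\,\E|\widehat N-N_k(t)|^d\le2^d\,\E|\widehat N-N_k(t)|^{2j}\le2^{4j}k^{-2j}\,\E\Lambda^{2j}.
\]

The $\zeta_i$ are independent. They have mean zero, since $T_{i,k}$ has density $k\pi_k(sp_i)/s$. With $S_i=\min(T_{i,k+1},et)$,
\[
|\zeta_i|\le\Ind(T_{i,k}\le et)\,\big(1+k\ln(S_i/T_{i,k})\big).
\]
Given $S_i$ and the event $T_{i,k}\le et$, the time $T_{i,k}$ is distributed as the maximum of $k$ independent uniform variables on $[0,S_i]$. So $k\ln(S_i/T_{i,k})$ is conditionally standard exponential, and both $\E\zeta_i^2$ and $\E\zeta_i^{2j}$ are at most $C_j\Prob(T_{i,k}\le et)$. Rosenthal's inequality gives
\[
\E\Lambda^{2j}\le C_j\Big(\Big(\sum_i\E\zeta_i^2\Big)^j+\sum_i\E\zeta_i^{2j}\Big)\le C'_j(\mu_k^j+\mu_k),
\]
which completes the proof. \qed

\medskip
\noindent{\it Proof of Lemma 7.}

Replacing $A$ by a power function on a bounded interval $(0,x_0]$, we may assume that $0<xA'(x)\le A(x)$ for all $x>0$. This does not change $\kappa_t$ for large $t$. Put $A_1(x)=xA'(x)$ and $A_2(x)=\alpha(x)-A(x)$. Then $|A_2|\le CA^{3/4}$ on $(0,\infty)$.

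Let $x=s/k$, and let $G$ be a random variable such that $kG$ has the gamma density $\pi_{k-1}(\lambda)$. We have
\[
\Phi_k(s)=\sum_i\int_0^{sp_i}\pi_k'(\lambda)\,d\lambda=\int_0^\infty\alpha(s/\lambda)\,\pi_k'(\lambda)\,d\lambda .
\]
Write $\alpha=A+A_2$ and integrate the term with $A$ by parts. Since $\pi_k(\lambda)/\lambda=\pi_{k-1}(\lambda)/k$ and $\pi_k'(\lambda)=(1-\lambda/k)\pi_{k-1}(\lambda)$, we get, for $k\ge3$,
\[
\Phi_k(s)=\frac1k\,\E A_1(x/G)+\E\big[(1-G)A_2(x/G)\big].
\]
The ratio $A(x/G)/A(x)$ lies between $1$ and $1/G$. Also $\E(1-G)^2=1/k$, and $\E G^{-2}$ is bounded. By (\ref{reg}) and uniform integrability, as $k\to\infty$ and $x\to\infty$,
\[
\E A_1(x/G)\sim\theta A(x),\qquad \E A_2(x/G)^2=o\big(A(x)^{3/2}\big).
\]
The Cauchy--Schwarz inequality yields
\[
\Phi_k(s)=\frac{A(x)}k\Big(\theta+o(1)+o\big(k^{1/2}A(x)^{-1/4}\big)\Big).
\]
For $s\ge t$ we have $A(x)\ge A(t/k)\sim\theta^{-2}y^{-\theta}\kappa^2$, so $k^{1/2}A(x)^{-1/4}$ is bounded. Hence $\Phi_k(s)\sim\theta A(s/k)/k$ uniformly in $s\ge t$. In particular, $\inf_{s\ge t}\Phi_k(s)\ge c\kappa$. By Karamata's theorem,
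\[
I_k(t)\sim\frac{k^2}\theta\int_{t/k}^\infty\frac{dx}{xA(x)}\sim\frac{k^2}{\theta^2A(t/k)}\to y^{2+\theta},
\]
as claimed. \qed

\medskip
\noindent{\it Proof of Remark 2.}

Round each $i^{1/\theta}$ up to a number of the form $e^{\sqrt j}$ with integer $j\ge0$, and take $p_i$ inversely proportional to the result. Then $p_i\sim c\,i^{-1/\theta}$, and all the numbers $1/p_i$ have the form $c_1e^{\sqrt j}$ with one constant $c_1$.

We split the sum $\sum_kk^2\E V_k$ into three parts. By Lemma 5, the terms with $k\le\ln^4t$ give $O(\mu_1\ln^4t)=O(t^\theta\ln^4t)$. The terms with $k>t^{3/4}$ are bounded by the second sum in (\ref{ot}), which is $o(1)$.

Let $\ln^4t<k\le t^{3/4}$, with $t$ large. Choose $s\in[t,2t]$ such that $s/k=c_1e^{\sqrt{j+1/2}}$ for an integer $j$. Then $|\ln(sp_i/(k-1))|\ge c/\ln t$ for all $i$. Since $\pi_m(mz)\le e^{-m(z-1-\ln z)}$,
\[
\Phi_k(s)=\sum_i\frac{sp_i}k\,\pi_{k-1}(sp_i)\le s\,e^{-ck/\ln^2t}\le2t\,e^{-c\ln^2t}.
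\]
The variable $D_k(s)$ is $\G_t$-measurable, so
\[
\E V_k\le\E(N_k(t)+D_k(s))^2=\E N_k(s)^2\le\Phi_k(s)+\Phi_k(s)^2 .
\]
Hence these terms also contribute $o(1)$. \qed

\bigskip
\footnotesize

{\sc Barbour, A. D., Gnedin, A. V.}, 2009. Small counts in the infinite occupancy scheme. Electron. J. Probab. 14, 365--384.

{\sc Ben-Hamou, A., Boucheron, S., Ohannessian, M. I.}, 2017. Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. Bernoulli 23, 249--287.

{\sc Bingham, N. H., Goldie, C. M., Teugels, J. L.}, 1989. Regular Variation. Cambridge University Press.

{\sc Bobkov, S. G.}, 1999. Isoperimetric and analytic inequalities for log-concave probability measures. Ann. Probab. 27, 1903--1921.

{\sc Buraczewski, D., Iksanov, A., Kotelnikova, V.}, 2023. Laws of the iterated and single logarithm for sums of independent indicators, with applications to the Ginibre point process and Karlin's occupancy scheme. arXiv:2306.15027.

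{\sc Chebunin, M.}, 2017. On the accuracy of the poissonisation in the infinite occupancy scheme. arXiv:1712.03487. Published in Sib. Elektron. Mat. Izv. 18 (2021), no.~2, 1035--1045.

{\sc Derbazi, Z., Gnedin, A., Marynych, A.}, 2023. Records in the infinite occupancy scheme. arXiv:2308.01739.

{\sc Ghosh, S., Krishnapur, M.}, 2015. Rigidity hierarchy in random point fields: random polynomials and determinantal processes. arXiv:1510.08814.

{\sc Ghosh, S., Peres, Y.}, 2017. Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues. Duke Math. J. 166, 1789--1858.

{\sc Good, I. J.}, 1953. The population frequencies of species and the estimation of population parameters. Biometrika 40, 237--264.

{\sc Holroyd, A. E., Soo, T.}, 2013. Insertion and deletion tolerance of point processes. Electron. J. Probab. 18, paper no.~74.

{\sc Iksanov, A., Kotelnikova, V.}, 2023. A law of the iterated logarithm for small counts in Karlin's occupancy scheme. arXiv:2310.06087.

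{\sc Karlin, S.}, 1967. Central limit theorems for certain infinite urn schemes. J. Math. Mech. 17, 373--401.

{\sc Liptser, R. Sh., Shiryayev, A. N.}, 1989. Theory of Martingales. Kluwer, Dordrecht.

{\sc Peres, Y., Sly, A.}, 2014. Rigidity and tolerance for perturbed lattices. arXiv:1409.4490.

\end{document}
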